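# A Short Proof of Convexity for Location Problems with One Circular Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

For planar single-facility location problems with Euclidean distances, one circular barrier, and an objective that is a convex nondecreasing function of the distances, Klamroth (2004) divided the feasible region into cells such that the objective is convex on every open convex subset of a cell. We prove this theorem directly from the definition of the barrier distance, using a tangent line, a reflection and the triangle inequality. No shortest path is determined and no derivative is computed. Under the same assumptions, openness can be dropped, and the $O(M^2)$ cells for $M$ existing facilities can be replaced by at most $M$ sectors.

**Keywords:** *location, circular barrier, convexity, visibility*

## 1 Introduction

When goods must be carried around an obstacle, travel distances are no longer convex, and a locally optimal site for a facility need not be globally optimal. It is then useful to know on which parts of the plane convexity survives.

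The Weber problem with a circular barrier goes back to Katz and Cooper (1981). Klamroth (2004, Theorem 1) proved that the distance to an existing facility is convex on the open convex subsets of either half of its shadow, and deduced the corresponding statement for the objective function (her Theorem 2). Her proof takes the shape of shortest paths from the calculus of variations, expresses their length by inverse trigonometric functions, and verifies that the gradient of this expression is monotone. One could compute the Hessian instead, but the shortest paths and their length would still have to be found first.

Related results are known in geometry. Pollack *et al.* (1989, Lemma 1) showed that in a simple polygon the distance to a fixed point is convex along shortest paths. Building on Bourgin and Renz (1989), Bishop (2005) showed that the points at finite distance in a Jordan domain form a CAT(0) space. In such spaces distance is convex along geodesics (Bridson and Haefliger, 1999, Proposition II.2.2). Applied to large bounded pieces of one half of the feasible region, this theory offers another route to Theorem 1 below. Our contribution is therefore the proof, which uses none of these results.

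The idea is to look at the shadow of the *new* location instead of that of the existing facility. A path to any point visible from the new location has to leave this shadow, and the place where it leaves yields an affine lower bound on its length. The ingredients are familiar. Shadow boundaries that a path must cross are the "windows" of computational geometry (Suri, 1986). Folding a path across an axis of symmetry is a classical device; see Du *et al.* (2026) for a recent use. The slope of our lower bound is the one suggested by the known relation between gradients of the distance and directions of shortest paths (see Albano *et al.*, 2021, Lemma 2.1).

Let $\|\cdot\|$ be the Euclidean norm, let $r>0$, and let

$$B:=\{X\in\mathbb R^2:\|X\|\le r\},\qquad \mathcal F:=\mathbb R^2\setminus\operatorname{int}(B)$$

be the barrier and the feasible region. A *permitted path* is a piecewise continuously differentiable path in $\mathcal F$. The *barrier distance* $l_B(X,Y)$ is the infimum of the lengths of the permitted paths from $X$ to $Y$. Given existing facilities $E_1,\dots,E_M\in\mathcal F$, the location problem is

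$$\min_{X\in\mathcal F}\ f_B(X):=f\big(l_B(X,E_1),\dots,l_B(X,E_M)\big), \tag{1}$$

where $f:\mathbb R_+^M\to\mathbb R$ is convex, and nondecreasing in each argument.

Section 2 treats the distance to one existing facility, and Section 3 treats the objective function. Section 4 contains closing remarks.

## 2 Convexity of the Barrier Distance

A point $Y\in\mathcal F$ is *visible* from $X\in\mathcal F$ if the segment $[X,Y]$ lies in $\mathcal F$. The remaining points of $\mathcal F$ form the set $\operatorname{shadow}(X)$. Let $L(X)$ be the line through $X$ and the origin. It meets $\operatorname{shadow}(X)$ exactly in the *bisection line*

$$b(X):=\{-\lambda X:\lambda\|X\|\ge r\}.$$

Fix an existing facility $E\in\mathcal F$ and write $d(X):=l_B(X,E)$. Appending a segment to a permitted path gives

$$d(X)\le d(A)+\|A-X\|\qquad\text{if $A$ is visible from $X$.} \tag{2}$$

Let $H$ be either of the closed half planes bounded by $L(E)$. The two cells $C_r(E)$ and $C_l(E)$ of Klamroth (2004) are the parts of $\operatorname{shadow}(E)$ in these two half planes.

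**Lemma 1.** *For every interior point $X$ of $\mathcal F\cap H$ there is a half line $R$ starting at $X$ with the following property. Every continuous curve in $\mathcal F\cap H$ from $E$ to a point visible from $X$ meets $R$ in a point visible from $X$.*

*Proof.* If $E$ is visible from $X$, take a half line from $X$ that contains $E$.

Otherwise, let $R$ and $R'$ be the two half lines from $X$ tangent to $B$, touching it at $T$ and $T'$. All their points are visible from $X$. They lie on opposite sides of $L(X)$, and $E\notin L(X)$ because $X\notin L(E)$. Let $R$ be the one on the side of $E$.

The shadow of $X$ is the feasible part of the open region between $R$ and $R'$ and beyond the chord $[T,T']$. The curve starts in this region and ends outside it, so it has a first point $A$ on the boundary of the region. The open chord lies in $\operatorname{int}(B)$, so $A\in R\cup R'$.

Before reaching $A$, the curve runs in $\operatorname{shadow}(X)$, where it could meet $L(X)$ only at a negative multiple of $X$. Such points lie outside $H$. The curve therefore stays on the side of $E$, and $A\in R$. $\square$

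**Theorem 1.** *The barrier distance $d=l_B(\cdot,E)$ is convex on every convex set $K\subset\mathcal F\cap H$. In particular, it is convex on every open convex subset of $C_r(E)$ or of $C_l(E)$.*

*Proof.* Suppose first that $K$ lies in the interior of $\mathcal F\cap H$, as it does when $K$ is open. Fix $X\in K$, and let $v$ be the unit direction vector of the half line $R$ of Lemma 1. We show that

$$d(Y)\ge d(X)+v^T(X-Y)\qquad\text{for all } Y\in K. \tag{3}$$

This suffices: if $X=\lambda Y_1+(1-\lambda)Y_2$ with $Y_1,Y_2\in K$ and $0\le\lambda\le1$, then (3) gives $\lambda d(Y_1)+(1-\lambda)d(Y_2)\ge d(X)$.

Fold the plane onto $H$. That is, put $\bar Z:=Z$ for $Z\in H$, and otherwise let $\bar Z$ be the mirror image of $Z$ in $L(E)$. The reflection preserves $\mathcal F$ and fixes $E$, so $d(\bar Z)=d(Z)$. Since $Y\in H$, we also have $\|\bar Z-Y\|\le\|Z-Y\|$.

Let $P$ be any permitted path from $E$ to $Y$. Its folded image is a continuous curve in $\mathcal F\cap H$ from $E$ to $Y$, and $Y$ is visible from $X$ because $K$ is convex. By Lemma 1, $P$ contains a point $Z$ such that $A:=\bar Z$ lies on $R$ and is visible from $X$. Hence

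$$
\begin{aligned}
\operatorname{length}(P)&\ge d(Z)+\|Z-Y\| \\
&\ge d(A)+\|A-Y\| &&\text{(folding)}\\
&\ge d(A)+v^T(A-Y) &&(\|v\|=1)\\
&= d(A)+\|A-X\|+v^T(X-Y) &&(A\in R)\\
&\ge d(X)+v^T(X-Y) &&\text{(by (2)).}
\end{aligned}
$$

Taking the infimum over $P$ proves (3).

For general $K$, let $n$ be the unit normal of $L(E)$ pointing into $H$. Moving a point of $\mathcal F\cap H$ in direction $n$ increases its distance from both $L(E)$ and the origin. So for $\varepsilon>0$ the set $K+\varepsilon n$ lies in the interior of $\mathcal F\cap H$, and $Z\mapsto d(Z+\varepsilon n)$ is convex on $K$. By (2), this function differs from $d$ by at most $\varepsilon$. Now let $\varepsilon\to0$. $\square$

## 3 Cells of Convexity

The *cells of algebraic invariance* of Klamroth (2004) are the regions into which $\mathcal F$ is divided by the grid

$$\mathcal G:=\partial B\cup\bigcup_{m=1}^M\big(\partial\operatorname{shadow}(E_m)\cup b(E_m)\big).$$

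The interior of a cell does not meet $\mathcal G$. Her second theorem follows from Theorem 1 by her own argument, which we include for completeness.

**Theorem 2.** *The objective function $f_B$ of (1) is convex on every open convex subset $O$ of a cell of $\mathcal G$.*

*Proof.* Fix $m$. Since $O$ is connected and avoids $\mathcal G$, it is either disjoint from $\operatorname{shadow}(E_m)$ or contained in $\operatorname{shadow}(E_m)\setminus b(E_m)$. In the first case $l_B(X,E_m)=\|X-E_m\|$ on $O$. In the second case $O$ lies on one side of $L(E_m)$, and Theorem 1 applies. Thus all $M$ distances are convex on $O$, and so is their composition with the convex nondecreasing function $f$. $\square$

Because Theorem 1 is not confined to the shadow, the shadow boundaries can be left out of the grid. For polygonal obstacles, convexity across such boundaries appears in Bae *et al.* (2010, Lemma 3). Say that a segment *crosses* $b(E)$ if it meets $b(E)$ and its endpoints lie strictly on opposite sides of $L(E)$.

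**Corollary 1.** *The objective function $f_B$ of (1) is convex on every convex set $K\subset\mathcal F$ in which no segment crosses any of $b(E_1),\dots,b(E_M)$. In particular, it is convex on every convex subset of each of the at most $M$ sectors that remain when these half lines are removed from $\mathcal F$.*

*Proof.* It suffices to show that, for each $E=E_m$, the distance $d$ is convex on each segment $[Y_1,Y_2]\subset K$. By Theorem 1 we may assume that $Y_1$ and $Y_2$ lie strictly on opposite sides of $L(E)$. The segment then meets $L(E)$ in a point $W\notin b(E)$, which is visible from $E$.

Choose a unit vector $u$ with $u^T(W-E)=\|W-E\|$, and put $h(Z):=d(Z)-u^T(Z-E)$. Then $h(W)=0$, and $h\ge0$ because $d(Z)\ge\|Z-E\|$. By Theorem 1, $h$ is convex on $[Y_1,W]$ and on $[W,Y_2]$. Since its minimum is at $W$, its slopes in the direction from $Y_1$ to $Y_2$ are nonpositive on the first piece and nonnegative on the second. So $h$, and hence $d$, is convex on the whole segment. $\square$

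## 4 Conclusions

For one circular barrier and Euclidean distances, convexity on cells comes from the single inequality (3), which can be checked on each permitted path separately. By Corollary 1, a method that searches the feasible region cell by cell, such as Algorithm 1 of Klamroth (2004), can work with at most $M$ sectors and their boundaries instead of $O(M^2)$ cells. Like the original cells bordering the barrier, the sectors are not themselves convex, so the barrier constraint must still be handled in each subproblem.

The folding step requires a reflection that preserves both the barrier and the norm. Other barrier shapes and other distance functions are not treated here.

## References

Albano, P., Basco, V., and Cannarsa, P. (2021). The distance function in the presence of an obstacle. arXiv:2103.14960.

Bae, S. W., Korman, M., and Okamoto, Y. (2010). The geodesic diameter of polygonal domains. arXiv:1001.0695.

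Bishop, R. L. (2005). The intrinsic geometry of a Jordan domain. arXiv:math/0512622.

Bourgin, R. D. and Renz, P. L. (1989). Shortest paths in simply connected regions in $\mathbb R^2$. *Advances in Mathematics*, **76**, 260–295.

Bridson, M. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer-Verlag, Berlin.

Du, Y., Ma, Y., and Wen, S. (2026). Quasihyperbolic geodesics in the twice-punctured plane. arXiv:2611.15265.

Katz, I. and Cooper, L. (1981). Facility location in the presence of forbidden regions, I: Formulation and the case of Euclidean distance with one forbidden circle. *European Journal of Operational Research*, **6**, 166–173.

Klamroth, K. (2004). Algebraic properties of location problems with one circular barrier. *European Journal of Operational Research*, **154**, 20–35. Numbering follows the preprint of September 12, 2002.

Pollack, R., Sharir, M., and Rote, G. (1989). Computing the geodesic center of a simple polygon. *Discrete & Computational Geometry*, **4**, 611–626.

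Suri, S. (1986). A linear time algorithm for minimum link paths inside a simple polygon. *Computer Vision, Graphics, and Image Processing*, **35**, 99–110.
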